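# Average Before Squaring: A Short Proof of the LoRT Bound for Transferable Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Related tasks can supply the samples that a tensor regression problem lacks. The Low-Rank Tensor Transitions (LoRT) estimator of Wang et al. (2025) fits all tasks jointly, averages the fits, and corrects the average on the target data. Their main theorem bounds its squared error by $rd_1d_3/N+\bar h\sqrt{d_1/N_T}$. We give a short proof consisting of one Gaussian estimate and one comparison of objective values for each of the two steps. The main idea is to average the design inequalities over the tasks before squaring them. When the target sample is no larger than a source sample, as the original proof assumes, this also lowers the source sample requirement from quadratic to linear in the number of sources. A separate argument covers larger target samples.

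## 1. Introduction

Low-rank models reduce the number of parameters in tensor regression, but a single task may still have too few observations. *Transfer learning* adds data from source tasks whose parameters and designs differ from those of the target. Wang et al. (2025) introduced LoRT for this setting, adapting the TransFusion method of He et al. (2024). Their main result, Theorem 4.3 of that paper, says that LoRT estimates the low-rank parameter at the pooled sample size and pays for the model shift only at the target sample size.

The original proof is long. It uses restricted strong convexity and smoothness, tangent-space projections, the Hessian of the joint loss, and four further lemmas. It then analyzes the refinement through nested cases. This raises a question:

*How much of this machinery does the bound require?*

We show that little of it is needed.

- **Averaging before squaring:** LoRT uses only the average of the fitted tensors. If the unsquared design inequalities are averaged with the same weights, their error terms are controlled directly by the fusion penalty. The joint step reduces to one scalar inequality.

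- **A refinement bound without cases:** One comparison bounds the refined error for any initial estimate. The two tuning regimes enter only in a final substitution.

- **A wider range:** The original lemmas assume $N_S>N_T$, although the theorem does not. In that range we weaken the condition $N_S\gtrsim K^2rd_1d_3$ to $N_S\gtrsim Krd_1d_3$. We also prove the theorem when $N_T>N_S$.

Section 2 fixes notation, Section 3 describes the model, Section 4 states the results, and Section 5 discusses limitations. The appendix contains related work and all proofs. Appendices B and C replace the original proof, and Appendix D treats the additional range.

## 2. Notations and Preliminaries

**Notations.** Capital letters such as $V,W$ denote tensors in $\mathbb R^{d_1\times d_2\times d_3}$, where $d_1\ge d_2$. The entrywise inner product is $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|_{\rm F}$.

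**The t-SVD Framework.** Fix an orthogonal transform along the third mode (Kernfeld et al., 2015). Identify a tensor with the block-diagonal matrix of its transformed frontal slices. This identification preserves inner products. The tubal nuclear norm $\|\cdot\|_\star$ and the tensor spectral norm $\|\cdot\|_{\rm tsp}$ are the nuclear and spectral norms of that matrix. They are dual, and $\|V\|_{\rm tsp}\le\|V\|_{\rm F}\le\|V\|_\star$. Tubal rank at most $r$ implies matrix rank at most $rd_3$.

**Classical Tools.** We use three results without proof.

**Fact 2.1** (Mirsky, 1960). For matrices $A,A'$ of equal size, the decreasingly ordered singular values satisfy $\sum_j|s_j(A)-s_j(A')|\le\|A-A'\|_\star$.

**Fact 2.2** (Gaussian concentration; Boucheron et al., 2013, Theorems 5.5 and 5.6). If $f$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{z(f-\mathbb Ef)}\le e^{z^2/2}$ and $\mathbb P(f-\mathbb Ef>z)\le e^{-z^2/2}$ for $z\ge0$.

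**Fact 2.3** (Gordon, 1988). Let $G$ be a standard Gaussian matrix with $n$ rows and $T$ a nonempty closed set of unit vectors. Put $\ell(T)=\mathbb E\max_{v\in T}\langle g,v\rangle$, with $g$ standard Gaussian. Then
$$\mu_n-\ell(T)\le\mathbb E\min_{v\in T}\|Gv\|_2\le\mathbb E\max_{v\in T}\|Gv\|_2\le\mu_n+\ell(T),$$
where $\mu_n\in[\sqrt n-1,\sqrt n]$ is the mean length of a standard Gaussian vector in $\mathbb R^n$.

## 3. Problem Formulation

**Target and Source Tasks.** The model is that of Wang et al. (2025). Task $0$ is the target and has $N_0=N_T$ samples. Tasks $k=1,\dots,K$ are the sources and have $N_k=N_S$ samples each. All samples are independent, and
$$y_i^{(k)}=\langle X_i^{(k)},W_k\rangle+\epsilon_i^{(k)}.$$
The tensor $W_0$ has tubal rank at most $r$, where $r\ge1$, and $\|W_k-W_0\|_\star\le h_k$. Put
$$N=N_T+KN_S,\qquad w_k=\frac{N_k}N,\qquad \bar h=\sum_{k\ge1}w_kh_k,\qquad \bar D=\sum_{k\ge1}w_k(W_k-W_0).$$
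Then $\|\bar D\|_\star\le\bar h$. Let $\delta_\star$ be any upper bound on $\|\bar D\|_\star$.

**Assumption 3.1** (Designs). Each $X_i^{(k)}$ has independent $\mathcal N(0,\sigma_k^2)$ entries, with $c_x^{-1}\le\sigma_k\le c_x$.

**Assumption 3.2** (Noise). The $\epsilon_i^{(k)}$ are centered Gaussians of variance at most $c_\epsilon^2$, independent of the designs.

**Problem Objective.** We seek a Frobenius error bound for estimating $W_0$. Fix any $d\ge d_1+\log d_3$, to be thought of as a constant multiple of $d_1$, and write
$$\rho=rd_3,\qquad s=rdd_3,\qquad \eta=\bar h\sqrt{d/N_T}.$$

## 4. Error Bounds for LoRT

### 4.1. The LoRT Estimator

Let $L_k(V)=\frac1{2N_k}\sum_i(y_i^{(k)}-\langle X_i^{(k)},V\rangle)^2$.

**Step 1: Joint Learning.** Let $(\hat W_0,\dots,\hat W_K)$ be any minimizer of
$$\sum_{k\ge0}w_kL_k(V_k)+\lambda\|V_0\|_\star+\tau\sum_{k\ge1}w_k\|V_k-V_0\|_\star,\tag{1}$$
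and put $\hat W^{\rm a}=\sum_{k\ge0}w_k\hat W_k$.

**Step 2: Refinement.** Put $\hat W_{\rm lort}=\hat W^{\rm a}+\hat C$, where $\hat C$ is any minimizer of
$$L_0(\hat W^{\rm a}+C)+\tilde\lambda\|C\|_\star.\tag{2}$$

**Parameter Selection.** Let $\mathbf A$ denote the deterministic condition $\eta\le s/N_S$, and set
$$\lambda=\begin{cases}c_0\sqrt{d/N}&\text{if }\mathbf A\text{ holds},\\ c_0\sqrt{d/N_S}&\text{otherwise},\end{cases}\qquad \tau=c_0c_1\sqrt{d/N_S},\qquad\tilde\lambda=c_2\sqrt{d/N_T}.\tag{3}$$
This is the rule in Eq. (11) of Wang et al. (2025), whose $\lambda_0$ and $\lambda_0a_k$ are our $\lambda$ and $\tau w_k$. In this parametrization, only $\lambda$ depends on the regime.

Put $C_0=12c_x\max(1,c_\epsilon)$. Fix any $\kappa\ge1$, $c_1\ge4$ and $c_2\ge2C_0$. Then take $c_0\ge2C_0$ sufficiently large in terms of $c_x,c_\epsilon,c_1,\kappa$. The symbol $\lesssim$ hides factors depending only on these constants, and $\lesssim_x$ hides factors depending only on $c_x$.

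### 4.2. Theoretical Guarantees

Both theorems assume Assumptions 3.1 and 3.2 and the following explicit form of $N_S\gg s$:
$$N_S\ge(64c_xc_0)^2s.\tag{4}$$
Both conclusions hold with probability at least
$$1-e^{-N_T/2}-7(K+1)e^{-d}.\tag{5}$$

**Theorem 4.1** (One-step bound). *Take $\lambda=c_0\sqrt{d/N}$ and $\tau$ as in (3). With $v_n=K\bar h\sqrt{d/N_S}$,*
$$\|\hat W^{\rm a}-W_0\|_{\rm F}^2\lesssim\frac{rdd_3}N+(1+v_n)\bar h\sqrt{\frac d{N_S}}+\delta_\star^2.$$

The main theorem removes both $v_n$ and $\delta_\star$.

**Theorem 4.2** (Refined bound). *Suppose that $s\le\kappa N_T$, $K^2s\le\kappa N_S$ and $\eta\le\kappa$. With the parameters (3),*
$$\|\hat W_{\rm lort}-W_0\|_{\rm F}^2\lesssim\frac{rdd_3}N+\bar h\sqrt{\frac d{N_T}}.$$
*If $N_T\le N_S$, the condition $K^2s\le\kappa N_S$ can be weakened to $Ks\le\kappa N_S$.*

*Remark* 4.3 (Comparison with the original statements). Wang et al. write $d_1$ in place of $d$. Their noise estimate (Lemma D.1) is needed for all tasks at once, and its failure bound contains a term $d_3e^{-cd_1}$ for each task. Their proof therefore works implicitly in the range $\log(Kd_3)\lesssim d_1$.

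In this range, choose $d=Cd_1\ge d_1+\log((K+1)d_3)$. Then (5) is at least $1-e^{-N_T/2}-7/(d_1d_3+d_2d_3)$. We thus recover their Theorems 4.2 and 4.3 with their tuning, their rates and their notion of high probability. Some restriction of this kind is necessary: Remark B.2 shows that the bound with $d_1$ is false for unrestricted $d_3$.

## 5. Conclusion and Extensions

When target data are scarce, the LoRT rate follows from one Gaussian estimate and two comparisons of objective values. The proof is short because it averages the errors in the same way that the estimator averages the fits.

**Limitations and Extensions.**

- *Number of sources.* The factor $K+1$ in (5) comes from a union bound, and we do not claim that it is necessary. We also leave open whether $K^2$ can be reduced to $K$ when $N_T>N_S$.
- *Distributed estimation.* The variant D-LoRT is a different estimator and is not treated here.

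## References

Bickel, P., Ritov, Y., and Tsybakov, A. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 2009.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Duan, Y. and Wang, K. Adaptive and robust multi-task learning. *Ann. Statist.* 51, 2023.

Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

He, Z., Sun, Y., Liu, J., and Li, R. TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*, 2024. arXiv:2404.01153.

Kernfeld, E., Kilmer, M., and Aeron, S. Tensor–tensor products with invertible linear transforms. *Linear Algebra Appl.* 485, 2015.

Li, S., Cai, T. T., and Li, H. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84, 2022.

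Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897, 2016.

Lim, S. and Kolar, M. Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879, 2026.

Mirsky, L. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11, 1960.

Negahban, S., Ravikumar, P., Wainwright, M., and Yu, B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27, 2012.

Oymak, S., Mohan, K., Fazel, M., and Hassibi, B. A simplified approach to recovery conditions for low rank matrices. arXiv:1103.1178, 2011.

Raskutti, G., Wainwright, M., and Yu, B. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR* 11, 2010.

Schechtman, G. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.* 200, 2006.

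Wang, A., Qiu, Y., Jin, Z., Zhou, G., and Zhao, Q. Low-Rank Tensor Transitions (LoRT) for transferable tensor regression. *ICML*, PMLR 267:64152–64201, 2025.

---

# Appendix

## A. Related Work

**Transfer Learning.** The closest proofs are those of Wang et al. (2025) and He et al. (2024). The estimator, the tuning and the rates are theirs. So is the idea of replacing the target error by the averaged error and charging the difference to the fusion penalty. Lim and Kolar (2026) analyze a row-sparse analogue under sub-Gaussian designs, again through score and curvature bounds. Their first-step theorem assumes that sources are at least as large as the target, and its failure probability also grows with the number of tasks.

The variance-weighted average in Appendix D is analogous to the pooled parameter of Li et al. (2022). That appendix also uses the bounded influence of a task coupled through a norm penalty, a principle found in Duan and Wang (2023).

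**Low-Rank Recovery.** Comparing penalized objective values is the standard starting point for such bounds (Bickel et al., 2009; Negahban et al., 2012). Using Mirsky's inequality in place of tangent-space projections follows Oymak et al. (2011).

**Gaussian Designs.** Inequality (B.3) below is an instance of the matrix deviation inequality (Schechtman, 2006; Liaw et al., 2016). We derive it from Gordon's theorem by peeling, in the manner of Raskutti et al. (2010). Our contribution is how these known tools are combined in Appendices C and D.

## B. Additional Preliminaries

### B.1. Additional Notations

Define
$$\langle U,V\rangle_k=\frac1{N_k}\sum_i\langle X_i^{(k)},U\rangle\langle X_i^{(k)},V\rangle,\qquad |V|_k^2=\langle V,V\rangle_k,$$
$$\xi_k=\frac1{N_k}\sum_i\epsilon_i^{(k)}X_i^{(k)},\qquad\xi=\sum_kw_k\xi_k.$$
Sums over $k$ run from $0$ to $K$ unless marked otherwise. Expanding the square gives
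$$L_k(W_k+V)-L_k(W_k)=\tfrac12|V|_k^2-\langle\xi_k,V\rangle.\tag{B.1}$$
Since $W_0$ has matrix rank at most $\rho$, Fact 2.1 gives $\|W_0+V\|_\star\ge\|W_0\|_\star-\sum_{j\le\rho}s_j(V)+\sum_{j>\rho}s_j(V)$. Hence
$$\|W_0\|_\star-\|W_0+V\|_\star\le2\sqrt\rho\,\|V\|_{\rm F}-\|V\|_\star.\tag{B.2}$$
Finally, put
$$t_k=C_0\sqrt{d/N_k},\qquad t=C_0\sqrt{d/N},\qquad\theta^2=\sum_kw_kt_k^2=(K+1)t^2\le2t_1^2.$$
Both choices of $\lambda$ satisfy $\lambda\ge2t$ and $\tau\ge4\lambda$. Also $\tau\ge2t_1$ and $\tilde\lambda\ge2t_0$.

### B.2. The Gaussian Estimate

**Lemma B.1.** *With probability at least (5), for all $k$ and all $V$,*
$$\big|\,|V|_k-\sigma_k\|V\|_{\rm F}\big|\le t_k\|V\|_\star,\tag{B.3}$$
$$\|\xi_k\|_{\rm tsp}\le t_k,\qquad\|\xi\|_{\rm tsp}\le t.\tag{B.4}$$

*Proof.* Let $\Gamma$ be a standard Gaussian tensor. Its transformed slices are standard Gaussian matrices, each of mean spectral norm at most $2\sqrt{d_1}$ by Fact 2.3. The exponential moment bound in Fact 2.2 then gives
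$$\mathbb E\|\Gamma\|_{\rm tsp}\le2\sqrt{d_1}+\sqrt{2\log d_3}\le3\sqrt d.$$
By Fact 2.2 again, $\|\Gamma\|_{\rm tsp}\le5\sqrt d$ except with probability $e^{-d}$.

For an integer $j\ge1$, let $T_j=\{V:\|V\|_{\rm F}=1,\ \|V\|_\star\le j\}$. By duality, $\ell(T_j)\le3j\sqrt d$. Facts 2.2 and 2.3 show that, except with probability $2e^{-j^2d}$,
$$\sqrt{N_k}\,\sup_{V\in T_j}\big|\,|V|_k/\sigma_k-1\big|\le1+3j\sqrt d+j\sqrt{2d}\le6j\sqrt d.$$
These probabilities sum over $j$ to at most $4e^{-d}$. For a unit tensor $V$, take $j=\lceil\|V\|_\star\rceil\le2\|V\|_\star$. Homogeneity gives (B.3).

Each tensor in (B.4) is an average of $n$ terms $\epsilon_iX_i$, with $n=N_k$ or $n=N$. Given the noise, it is distributed as $a\Gamma$ for some $0\le a\le c_x\|\epsilon\|_2/n$. Also $\|\epsilon\|_2\le2c_\epsilon\sqrt n$ except with probability $e^{-n/2}$. So its spectral norm is at most $10c_xc_\epsilon\sqrt{d/n}$, except with probability $e^{-d}+e^{-n/2}$. Since $N\ge N_S\ge2d$, a union bound gives (5). $\square$

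The proofs in Appendices C and D are deterministic on this event.

*Remark* B.2 (A restriction on $d_3$ is needed). Fix $d_1,d_2,r,K$, and take unit variances, all $W_k=0$ and all $h_k=0$. Let $d_3\to\infty$ with $N_T\asymp d_3$ and $N_S=d_3^3$, and tune with $d_1$ in place of $d$.

Optimality in (2) gives $\|\hat\Sigma\hat W_{\rm lort}-\xi_0\|_{\rm tsp}\le c_2\sqrt{d_1/N_T}$, where $\hat\Sigma$ is the Gram operator of $\langle\cdot,\cdot\rangle_0$. With probability tending to one, $\hat\Sigma$ has bounded operator norm and $\|\xi_0\|_{\rm tsp}\gtrsim\sqrt{\log d_3/N_T}$. The latter holds because this norm dominates $d_3$ conditionally independent Gaussian entries. Thus $\|\hat W_{\rm lort}\|_{\rm F}^2\gtrsim(\log d_3)/d_3$, whereas $rd_1d_3/N\asymp d_3^{-2}$.

## C. Theoretical Analysis of LoRT

### C.1. Analysis of the Joint Learning Step

Let $\Delta_k=\hat W_k-W_k$ and $\bar\Delta=\sum_kw_k\Delta_k$, so that $\hat W^{\rm a}-W_0=\bar\Delta+\bar D$. Define the prediction error $p$ and the spread $u$ of the errors by
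$$p^2=\sum_kw_k|\Delta_k|_k^2,\qquad u=\sum_kw_k\|\Delta_k-\Delta_0\|_\star.$$
Note that $\|\bar\Delta-\Delta_0\|_\star\le u$.

**Lemma C.1** (Joint step). *Let $Q=p^2+\lambda\|\bar\Delta\|_\star+\tau u$ and $B=\lambda^2\rho+\tau\bar h$. For either choice of $\lambda$,*
$$Q\lesssim_xB,\qquad\|\bar\Delta\|_{\rm F}\lesssim_x\sqrt B+(1+\theta/\lambda)B.$$

**Proof of Theorem 4.1.** Put $H=\bar h\sqrt{d/N_S}$. Here $B\lesssim s/N+H$ and $\theta/\lambda\le\sqrt K$. Since $Ks/N\le1$, Lemma C.1 gives
$$\|\bar\Delta\|_{\rm F}^2\lesssim B+KB^2\lesssim s/N+(1+KH)H.$$
It remains to note that $v_n=KH$ and $\|\bar D\|_{\rm F}\le\delta_\star$. $\square$

### C.2. Analysis of the Refinement Step

**Lemma C.2** (Refinement). *For any decomposition $\hat W^{\rm a}-W_0=F+R$,*
$$\|\hat W_{\rm lort}-W_0\|_{\rm F}\lesssim_x\sqrt b+b,\qquad\text{where }\ b=\big(\|F\|_{\rm F}+\tilde\lambda\|F\|_\star\big)^2+\tilde\lambda\|R\|_\star.$$

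Write $\psi=s/N+\eta$ for the desired rate. The hypotheses of Theorem 4.2 give $\psi\lesssim1$ and $\tilde\lambda\sqrt\rho\lesssim1$. It therefore suffices to find a decomposition with $b\lesssim\psi$.

**Proof of Theorem 4.2 for $N_T\le N_S$.** The tuning rule ensures that
$$\lambda^2\rho\lesssim\psi,\qquad(\tau/\lambda)^2\eta\lesssim1.\tag{C.1}$$
Indeed, under $\mathbf A$ we have $\lambda^2\rho=c_0^2s/N$ and $(\tau/\lambda)^2\eta=c_1^2\eta N/N_S\le c_1^2(K+1)s/N_S$. Otherwise, $\lambda^2\rho=c_0^2s/N_S<c_0^2\eta$ and $\tau/\lambda=c_1$.

Since $N_T\le N_S$, each of $\lambda,\theta,\tau$ is $\lesssim\tilde\lambda$. In particular, $B\lesssim\psi$. Lemma C.1 and (C.1) give
$$\|\bar\Delta\|_{\rm F}+\tilde\lambda\|\bar\Delta\|_\star\lesssim\sqrt B+\frac{\tilde\lambda}\lambda B=\sqrt B+(\tilde\lambda\sqrt\rho)(\lambda\sqrt\rho)+c_2\frac\tau\lambda\eta\lesssim\sqrt\psi.$$
Also $\tilde\lambda\|\bar D\|_\star\le c_2\eta$. So $F=\bar\Delta$ and $R=\bar D$ give $b\lesssim\psi$. $\square$

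### C.3. Proof of Supporting Lemmas

**Proof of Lemma C.1.** Compare (1) at the minimizer and at the true parameters, using (B.1). By (B.4), the noise term satisfies
$$\sum_kw_k\langle\xi_k,\Delta_k\rangle=\langle\xi,\Delta_0\rangle+\sum_{k\ge1}w_k\langle\xi_k,\Delta_k-\Delta_0\rangle\le\tfrac\lambda2\|\Delta_0\|_\star+\tfrac\tau2u.$$
The triangle inequality gives $\|W_k-W_0\|_\star-\|\hat W_k-\hat W_0\|_\star\le2h_k-\|\Delta_k-\Delta_0\|_\star$. Therefore
$$\tfrac12p^2+\tfrac\tau2u\le\lambda\big(\tfrac12\|\Delta_0\|_\star+\|W_0\|_\star-\|W_0+\Delta_0\|_\star\big)+2\tau\bar h.$$
Replacing $\Delta_0$ by $\bar\Delta$ on the right costs at most $\frac32\lambda u\le\frac38\tau u$. Then (B.2) yields
$$Q\le16\lambda\sqrt\rho\,\|\bar\Delta\|_{\rm F}+16\tau\bar h.\tag{C.2}$$

Next apply (B.3) to each $\Delta_k$ and average with the weights $w_k$. Using $\|\Delta_k\|_\star\le\|\Delta_0\|_\star+\|\Delta_k-\Delta_0\|_\star$ and Cauchy–Schwarz,
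$$c_x^{-1}\sum_kw_k\|\Delta_k\|_{\rm F}\le p+\theta\|\Delta_0\|_\star+t_1u\le\sqrt Q+(1+\theta/\lambda)Q.\tag{C.3}$$
The last step uses $t_1\le\tau$ and $\lambda\|\Delta_0\|_\star\le\lambda\|\bar\Delta\|_\star+\lambda u\le Q$.

The left side of (C.3) is at least $c_x^{-1}\|\bar\Delta\|_{\rm F}$. Substituting into (C.2),
$$Q\le16c_x\lambda\sqrt{\rho Q}+16c_x\sqrt\rho\,(\lambda+\theta)Q+16\tau\bar h.$$
Since $\sqrt\rho(\lambda+\theta)\le2c_0\sqrt{s/N_S}$, condition (4) makes the middle term at most $Q/2$. Hence $Q\lesssim_xB$, and (C.3) gives the second claim. $\square$

**Proof of Lemma C.2.** Put $Z=\hat C+R$, so that $\hat W_{\rm lort}-W_0=F+Z$. Comparing (2) at $\hat C$ and at $-R$ gives
$$\tfrac12|F+Z|_0^2\le\tfrac12|F|_0^2+\langle\xi_0,Z\rangle+\tilde\lambda\big(\|R\|_\star-\|Z-R\|_\star\big).$$
By (B.4), the triangle inequality, and then (B.3),
$$|F+Z|_0^2+\tilde\lambda\|Z\|_\star\le|F|_0^2+4\tilde\lambda\|R\|_\star\lesssim_xb.$$
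Applying (B.3) once more,
$$\sigma_0\|F+Z\|_{\rm F}\le|F+Z|_0+\tilde\lambda\|F\|_\star+\tilde\lambda\|Z\|_\star\lesssim_x\sqrt b+b.\qquad\square$$

## D. Theoretical Analysis for Large Target Samples

We now assume $N_T>N_S$, which Lemmas D.2 and D.4 of Wang et al. (2025) exclude. Here $\tau\bar h$ can exceed the desired rate, so we move part of $\bar\Delta$ from $F$ into $R$.

**Lemma D.1.** *Suppose that $N_T>N_S$, $K^2s\le\kappa N_S$ and $\mathbf A$ holds. Then some tensor $V$ satisfies*
$$\|V-\Delta_0\|_\star\le c_x^4u,\qquad\|V\|_{\rm F}^2+\lambda\|V\|_\star\lesssim\lambda^2\rho+\lambda u.$$

**Proof of Theorem 4.2 for $N_T>N_S$.** If $\mathbf A$ fails, then $\tilde\lambda\lesssim\lambda$ and $\lambda^2\rho\lesssim\eta$. Take $F=0$ and $R=\bar\Delta+\bar D$. Lemma C.1 gives $\|R\|_\star\lesssim\lambda\rho+\bar h$, so $b\lesssim\eta$.

If $\mathbf A$ holds, then $\lambda\lesssim\tilde\lambda\lesssim\tau$, and Lemma C.1 gives $\tilde\lambda u\lesssim\tilde\lambda B/\tau\lesssim\psi$. Take $F=V$ and $R=\bar D+\bar\Delta-V$. By Lemma D.1,
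$$\|F\|_{\rm F}^2\lesssim\psi,\qquad\tilde\lambda\|F\|_\star\lesssim\tilde\lambda\lambda\rho+\tilde\lambda u\lesssim\sqrt\psi,\qquad\tilde\lambda\|R\|_\star\lesssim\tilde\lambda(\bar h+u)\lesssim\psi.$$
In both cases $b\lesssim\psi$, and Lemma C.2 completes the proof. $\square$

**Proof of Lemma D.1.** We distinguish two cases by the total weight $\tau(1-w_0)=c_1K\lambda\sqrt{N_S/N}$ of the fusion penalty.

**Case 1: $\tau(1-w_0)\le\lambda/4$.** Then $w_0\ge15/16$. Take $V=\Delta_0$. In (1), replace $\hat W_0$ by $W_0$ and keep the source fits. The fusion term grows by at most $\frac\lambda4\|V\|_\star$, and $w_0\|\xi_0\|_{\rm tsp}\le t\le\lambda/2$. By (B.1) and (B.2),
$$\tfrac{w_0}2|V|_0^2+\tfrac\lambda4\|V\|_\star\le2\lambda\sqrt\rho\,\|V\|_{\rm F}.$$
In particular, $\|V\|_\star\le8\sqrt\rho\|V\|_{\rm F}$. Since $t_0\le t_1$, (B.3) and (4) give $\|V\|_{\rm F}\le2c_x|V|_0$. The display now yields $\|V\|_{\rm F}^2+\lambda\|V\|_\star\lesssim\lambda^2\rho$.

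**Case 2: $\tau(1-w_0)>\lambda/4$.** Then $\sqrt{N/N_S}<4c_1K$. Since $(1-w_0)t_1^2\le\theta^2$, we also have $t_1^2/\tau\le4\theta^2/\lambda$. Take
$$V=\bar\sigma^{-2}\sum_kw_k\sigma_k^2\Delta_k,\qquad\bar\sigma^2=\sum_kw_k\sigma_k^2,$$
so that $\|V-\Delta_0\|_\star\le c_x^4u$.

Shifting every $\hat W_k$ by $-\alpha V$ leaves the fusion term unchanged. Letting $\alpha\downarrow0$, optimality and convexity give
$$\sum_kw_k\langle\Delta_k,V\rangle_k\le\langle\xi,V\rangle+\lambda\big(\|\hat W_0-V\|_\star-\|\hat W_0\|_\star\big).$$
Replacing $\hat W_0$ by $W_0+V$ on the right costs at most $2c_x^4\lambda u$. Write $\beta_k(U,V)=\langle U,V\rangle_k-\sigma_k^2\langle U,V\rangle$. By (B.2) and (B.4),
$$\bar\sigma^2\|V\|_{\rm F}^2+\tfrac\lambda2\|V\|_\star\le2\lambda\sqrt\rho\,\|V\|_{\rm F}+2c_x^4\lambda u+\sum_kw_k|\beta_k(\Delta_k,V)|.\tag{D.1}$$

To bound the last sum, introduce the norm $\nu_k(U)=|U|_k+\sigma_k\|U\|_{\rm F}$. By (B.3), $|\beta_k(U,U)|\le t_k\|U\|_\star\nu_k(U)$. Polarization, after scaling both arguments to unit $\nu_k$-norm, gives
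$$|\beta_k(\Delta_k,V)|\le t_k\big(\|\Delta_k\|_\star\nu_k(V)+\nu_k(\Delta_k)\|V\|_\star\big).$$
Using (B.3) inside each $\nu_k$,
$$|\beta_k(\Delta_k,V)|\le2\sigma_kt_k\|\Delta_k\|_\star\|V\|_{\rm F}+2\big(t_k|\Delta_k|_k+t_k^2\|\Delta_k\|_\star\big)\|V\|_\star.$$
Now average as in (C.3). The bracket averages to at most
$$\zeta:=\theta p+\theta^2\|\Delta_0\|_\star+t_1^2u.$$
Moreover, $\sum_kw_kt_k\|\Delta_k\|_\star\lesssim_x\theta\|V\|_\star+t_1u$, and (C.3) gives $\theta\|V\|_{\rm F}\lesssim_x\zeta$. Therefore
$$\sum_kw_k|\beta_k(\Delta_k,V)|\lesssim_xt_1u\|V\|_{\rm F}+\zeta\|V\|_\star.\tag{D.2}$$

It remains to show that $\zeta/\lambda$ is small. Lemma C.1 and $t_1^2/\tau\le4\theta^2/\lambda$ give $\zeta/\lambda\lesssim_x\sqrt\omega+\omega$, where $\omega=\theta^2B/\lambda^2$. Under $\mathbf A$,
$$\tau\bar h=c_0c_1\eta\sqrt{N_T/N_S}\le4c_0c_1^2Ks/N_S.$$
Together with (4) and $K^2s\le\kappa N_S$, this gives
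$$\omega=\theta^2\rho+\frac{(K+1)C_0^2}{c_0^2}\,\tau\bar h\le\frac{C_0^2}{c_0^2}+\frac{8C_0^2c_1^2\kappa}{c_0}.$$
So for $c_0$ sufficiently large, $\zeta\le\lambda$ and the last term of (D.2) contributes at most $\frac\lambda4\|V\|_\star$ to (D.1). Absorbing it and applying Young's inequality,
$$\|V\|_{\rm F}^2+\lambda\|V\|_\star\lesssim_x\lambda^2\rho+\lambda u+t_1^2u^2.$$
Finally, $t_1^2u^2\le\zeta u\le\lambda u$. $\square$
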